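# A Constant-Factor Approximation for Vehicle Routing with Time Windows of Comparable Length in Symmetric Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic polynomial-time algorithm is presented for vehicle routing with time windows, in which every request must be served. Travel times and travel costs may be two unrelated symmetric metrics, waiting is free, and the number of vehicles is not fixed. When all window lengths are between 1 and 2, the algorithm has a constant approximation ratio for total cost and for fleet size, with no speedup and no lateness. The guarantee is relative to the set-covering linear program, whose integrality gap is therefore constant for these windows. Service times and a common vehicle capacity are allowed. When the window lengths are positive and differ by a factor of at most $D$, the ratio is $O(1+\log D)$. If the depot has opening hours, lengths are measured after the windows are shortened to respect them. The main technique is a form of trimming in which each location has its own divisions in time.

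## 1 Introduction

In this paper we consider routing a fleet of repairmen so that each of $n$ service requests is served during its time window. Between requests $u$ and $v$ there is a travel time $d(u,v)$ and a travel cost $c(u,v)$. Both are nonnegative and symmetric and obey the triangle inequality, but they need not be related. A repairman may start at any time and may wait for free. He pays his travel cost, together with an *access cost* $f(v)\ge0$ at his first request and at his last. We assume $|f(u)-f(v)|\le c(u,v)$. The goal is to minimize the total cost.

If $f(v)$ is the cost of travel from a depot to $v$, this is the classical vehicle routing problem with time windows [6]. If $c\equiv0$ and $f\equiv1/2$, it asks for the smallest fleet.

Frederickson and Wittman [7] gave constant-factor approximations for the profit of one repairman when window lengths are equal or nearly equal. Their method is *trimming*, which shortens each window to one period of a fixed division of time. They then asked how much of the lost profit extra speed can recover [8, 9]. For lengths between 1 and 2, a speedup of 6 recovers the optimal profit on a tree, and a $1/(2+\epsilon)$ fraction of it on a general graph [9].

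Less is known when the extra resource is vehicles. For unit windows on a tree, they showed how to serve all requests with six repairmen whenever one suffices [10]. For the smallest fleet in a general metric, the best ratio we know of in the literature is $O(\log n)$, obtained by using their algorithm inside greedy set cover.

We remove the dependence on $n$, for fleet size and also for cost. Table 1 lists the results. The constants are large, and we have not tried to optimize them.

| Goal | Window lengths | Guarantee |
|---|---|---|
| Minimum cost or minimum fleet | between 1 and 2 | $O(1)$ times the LP optimum |
| Minimum cost or minimum fleet | between 1 and $D$ | $O(1+\log D)$ times the LP optimum |
| Match $k$ vehicles of total cost $L$ | between 1 and 2 | $O(k)$ vehicles of total cost $O(L)$ |
| Serve as many requests as the best $k$ repairmen | between 1 and 2 | $O(k)$ repairmen |

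*Table 1: Results for symmetric metrics, without speedup. The first three rows allow a vehicle capacity.*

Trimming alone does not give these results. A repairman who never waits carries every delay into all later periods. Rounding a fractional solution joins parts of different routes, and the small timing errors at the joins can add up without bound.

Our first technique controls these errors. Each location receives its own *calendar* of divisions in time. A local search adjusts the calendars until they nearly agree along the fractional routes, except where the disagreement is cheap to repair. Our second technique uses a capacitated linear program to move the remaining errors from the arcs to the requests, so that they stay bounded when a flow is rounded. A fresh repairman then takes over whenever the accumulated error reaches one time unit.

The closest earlier result is the constant-factor approximation of Friggstad and Swamy [11] for regret-bounded vehicle routing. Its ratio was later reduced to 10 by Blauth et al. [4] and to 4 by Zhao and Xiao [16]. That problem is the special case of fleet minimization with windows $[d(o,v),\,d(o,v)+R]$ for a depot $o$. There, distance from the depot is a clock on which all routes agree. In our problem no such clock need exist, and the calendars take its place. Section 6 adapts the witness nodes of [11], which in turn use a path decomposition of Blum et al. [5].

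For one vehicle and arbitrary windows, Bansal et al. [2] gave an $O(\log^2n)$-approximation for profit. Zhao and Xiao [17] recently improved this to $O(\sqrt{\log n/\log\log n})$, and they ruled out a constant unless P = NP.

## 2 Trimming Time Windows and Fractional Covers

Let $V$ be the set of requests. All input numbers are rational, and all constants hidden by $O(\cdot)$ are absolute. For a vector $y$ on $V$ we write $y(S)=\sum_{v\in S}y_v$.

An *event* is a pair $(v,t)\in V\times\mathbb R$. Event $(u,a)$ *reaches* $(v,b)$ if $b-a\ge d(u,v)$. A *run* is a sequence of events, each reaching the next, and two consecutive events form a *step*. A run $P$ with locations $v_1,\dots,v_m$ has
$$\operatorname{cost}(P)=f(v_1)+\sum_{i<m}c(v_i,v_{i+1})+f(v_m).$$
It *serves* $v$ if it has an event at $v$ within the window of $v$.

Deleting events from a run, or shifting all its times equally, gives a run of no greater cost. In particular, a run through $v$ costs at least $2f(v)$. A request with $f(v)=0$ can be served alone for free, so we assume $f>0$.

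A *fractional cover* gives weights $x_P\ge0$ to runs so that every request is served with total weight at least 1. Let LP be the minimum of $\sum_Px_P\operatorname{cost}(P)$ over fractional covers. This is the set-covering linear program.

Call an instance *trimmed* if each window is a period $[t_v,t_v+1]$ and distinct values of $t_v$ differ by at least 5.

**Observation 2.1.** *If window lengths differ by a factor of at most 2, the requests can be split into five trimmed instances, each with fractional optimum at most $5\,\mathrm{LP}$. Solutions to these instances together solve the original instance.*

*Proof:* Scale time so that the lengths lie in $[2,4]$. Let $t_v$ be the start of the window of $v$, rounded up to an integer. The window contains $[t_v,t_v+1]$ and is contained in $[t_v-1,t_v+4]$. So if a run serves $v$, one of its shifts by $-3,\dots,1$ serves $v$ in $[t_v,t_v+1]$. Now group the requests by $t_v \bmod 5$. $\square$

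Sections 3 through 7 concern a trimmed instance. The next lemma uses standard methods and is proved in Appendix A.

**Lemma 2.2.** *For a trimmed instance, a fractional cover of cost $K=O(\mathrm{LP})$ can be found in polynomial time. Every event of its runs lies in the corresponding window, no run repeats a request, and every request has total weight exactly 1.*

We fix this cover $x$ and its cost $K$. Note that $2f(v)\le K$ for every $v$.

## 3 The Potential Approach for Bounding Cost

The algorithm twice links small objects into long routes, and we bound the cost by duality.

Let $H$ be an acyclic digraph whose nodes are *jobs*. Job $j$ begins at location $\alpha_j$ and ends at location $\beta_j$. Some jobs are marked *repeatable*. A *linking* is a family of paths of $H$ that contains each repeatable job at least once and each other job exactly once. A path pays $f(\alpha_j)$ for its first job, $f(\beta_j)$ for its last job, and $c(\beta_i,\alpha_j)$ for each arc $ij$.

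**Proposition 3.1 (Linking).** *A cheapest linking can be found in polynomial time. Its cost is the maximum of $\sum_j(\mathrm{out}_j-\mathrm{in}_j)$ subject to*
$$\mathrm{in}_j\ge-f(\alpha_j),\qquad \mathrm{out}_j\le f(\beta_j),\qquad \mathrm{out}_i-\mathrm{in}_j\le c(\beta_i,\alpha_j)\quad(ij\in H),$$
*and $\mathrm{out}_j\ge \mathrm{in}_j$ for repeatable $j$.*

*Proof:* This is a minimum-cost flow problem with integer bounds, and the stated program is its dual. An integral flow decomposes into paths because $H$ is acyclic. $\square$

A *potential* is a function $\Phi$ on events such that $|\Phi(v,t)|\le f(v)$ and
$$\Phi(u,a)\le\Phi(v,b)+c(u,v)\quad\text{whenever $(u,a)$ reaches $(v,b)$.}$$
A potential is nondecreasing in time, and its time shifts are potentials. Each step of a run lowers $\Phi$ by at most the cost of the step. Hence for every run $P$,
$$\sum_{\text{steps }(u,a),(v,b)\text{ of }P}|\Phi(v,b)-\Phi(u,a)|\le2\operatorname{cost}(P).\tag{1}$$

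Finitely many events $(u_i,a_i)$ with values $g_i\le f(u_i)$ *generate* the function
$$\Phi(v,t)=\max\Big(\{-f(v)\}\cup\{g_i-c(u_i,v):(u_i,a_i)\text{ reaches }(v,t)\}\Big).$$
By the triangle inequalities this is a potential, and it is a right-continuous step function of $t$. If the given values already satisfy the constraints of a potential among themselves, then $\Phi(u_i,a_i)=g_i$. Thus a linear function of polynomially many values of $\Phi$ can be maximized over all potentials by linear programming.

## 4 Algorithm for Trimmed Windows

The algorithm is outlined below. Its terms are defined in the sections indicated.

> **FLEET**
>
> *PHASE 1:* Compute the fractional cover of Lemma 2.2.
>
> *PHASE 2:* Find calendars by local search. Give each request a target time, and split the fractional runs into strands (Sect. 5).
>
> *PHASE 3:* Choose anchors, and attach all other requests to them by a forest (Sect. 6).
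>
> *PHASE 4:* Link the anchors and insert the trees. This gives itineraries, which may set the clock back (Sect. 7.1).
>
> *PHASE 5:* Cut the itineraries into runs and link these runs. Output eight shifted copies of the result (Sect. 7.2).

## 5 Calendars with Location-Dependent Divisions

A *calendar* is a set of real numbers, called *ticks*, that is unbounded in both directions and whose consecutive gaps lie in $[1,4)$. Each request $v$ has a calendar $X_v$, initially $\mathbb Z$. The *mismatch* of a step $e=((u,a),(v,b))$ is
$$m(e)=\max_{|s|\le1}\big|\operatorname{dist}(a+s,X_u)-\operatorname{dist}(b+s,X_v)\big|.$$
It is at most 2, and it depends only on the ticks within 3 of the two events. Let $\mu(e)$ be the same maximum over $|s|\le10$. Writing $e+j$ for $e$ shifted by $j$, we have
$$\mu(e)\le\sum_{j=-9}^{9}m(e+j).\tag{2}$$

The *ensemble* contains each run $P$ of the cover, shifted by each integer $j$ with $|j|\le L=10+\lceil\log_2n\rceil$, with weight $2^{-|j|}x_P$. A step $e$ inherits the weight $w_e$ of its run. The ensemble has total cost at most $3K$, and its steps have total weight at most $3n$.

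With sums taken over the steps $e=((u,a),(v,b))$ of the ensemble, define
$$\Psi=\sum_ew_e\,m(e),\qquad M=\max_\Phi\sum_ew_e\,m(e)\,\big(\Phi(v,b)-\Phi(v,b-1)\big).$$
Informally, $M$ is the cost of having spare repairmen stand by for one time unit wherever there is a mismatch. We show that if $M$ is much larger than $K$, then $\Psi$ can be reduced.

### 5.1 Splicing Calendars

Let $T:V\to\mathbb R\cup\{\pm\infty\}$, and let $\rho\ge32$. Draw $R$ uniformly from $[\rho,\rho+1]$ and $r$ uniformly from $[2,3]$. A *splice* does the following at each $v$ with $T(v)$ finite, using the same $R$ and $r$ throughout:

1. Delete all ticks at distance less than $R$ from $T(v)$.
2. Insert each point of $T(v)+\mathbb Z$ that is at distance at least $r$ from all surviving ticks.

Every real number is at distance less than 2 from an old tick. So insertions occur only in the hole just made, and all changes lie within $\rho+3$ of $T(v)$. The new gaps equal 1 or lie in $[r,r+1)$, so the result is a calendar. Within $\rho-3$ of $T(v)$ it coincides with $T(v)+\mathbb Z$.

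The *height* of an event $(v,t)$ is $t-T(v)$. For a step $e$, let $h^-$ and $h$ be the heights of its first and second events. Let $\Delta(e)$ be the distance between these heights after both are clipped to $[-\rho-8,\rho+8]$.

**Lemma 5.1.** *There is a constant $A_0$, independent of $\rho$, such that the mismatch $m'$ after a splice satisfies*
$$\mathbb E\,m'(e)\le m(e)\,\mathbf 1\big[|h|\ge\rho+7\big]+A_0\,\mu(e)\,\mathbf 1\big[\rho-7<|h|<\rho+7\big]+A_0\,\Delta(e).$$

*Proof:* If $\Delta>1/10$, then $m'\le2\le20\Delta$. So assume $\Delta\le1/10$.

If $|h|\ge\rho+7$, no tick within 3 of either event changes, and $m'=m$. If $|h|\le\rho-7$, the new calendars, seen relative to the two events, are locally $-h^-+\mathbb Z$ and $-h+\mathbb Z$. Then $m'\le\Delta$.

In the remaining case $|h-h^-|=\Delta$. We may assume $\mu\le1/10$, since otherwise $m'\le20\mu$. Consider the old calendars $X_u-a$ and $X_v-b$. Each tick of either one in $[-10,10]$ is within $\mu$ of a unique tick of the other, which we call its partner. Likewise, make the candidates $-h^-+j$ and $-h+j$ partners, for each integer $j$.

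The new ticks in $[-3,3]$, and their partners, are determined by a bounded number of tests. One kind compares with $R$ the distance from an old tick to the center of the splice. The other kind compares with $r$ the distance from a candidate to an old tick. Replacing points by their partners changes each tested distance by at most $\mu+\Delta$.

Hence, except with probability $O(\mu+\Delta)$, all tests have the same outcomes in the two calendars. In that event each new tick of either calendar in $[-3,3]$ is within $\mu+\Delta$ of a new tick of the other, so $m'\le\mu+\Delta$. Otherwise $m'\le2$. $\square$

### 5.2 Local Search

The choice of $\rho$ in the next proof is a region-growing argument in the style of Leighton and Rao [15].

**Lemma 5.2.** *Calendars with $M=O(K)$ can be found in polynomial time.*

*Proof:* Suppose $M>0$. Compute a generated potential $\Phi$ that attains $M$. For $\theta\in[-K/2,K/2]$, put
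$$T_\theta(v)=\inf\{t:\Phi(v,t)>\theta\}.$$
Event $(v,t)$ has height at least $s$ under $T_\theta$ exactly when $\Phi(v,t-s)>\theta$. So the set of $\theta$ for which its height lies in $[s,s')$ has measure $\Phi(v,t-s)-\Phi(v,t-s')$.

For a positive integer $i$, let
$$I(i)=\int\sum_ew_e\,m(e)\,\mathbf 1\big[|h|<i\big]\,d\theta,$$
where $h$ is the height of the second event of $e$ under $T_\theta$. Then $I(1)\ge M$. Since shifts of $\Phi$ are potentials, also $I(i)\le2iM$.

The same description of heights, together with (1), gives
$$\int\sum_ew_e\Delta(e)\,d\theta=\int_{-\rho-8}^{\rho+8}\sum_ew_e\,|\Phi(u,a-s)-\Phi(v,b-s)|\,ds=O(\rho K).$$

Now sum Lemma 5.1 over the ensemble, using (2) for the middle term. The steps with shift greater than $L-9$ in absolute value have total weight at most 1. They contribute $O(K)$ to that term after integration over $\theta$. For every other step $e$, each $e+j$ in (2) belongs to the ensemble, has weight at least $2^{-9}w_e$, and has height within 9 of that of $e$. With $A=19\cdot2^9A_0$ and $\rho$ an integer, we obtain
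$$\int\mathbb E[\Psi'-\Psi]\,d\theta\le-I(\rho-16)+A\big(I(\rho+16)-I(\rho-16)\big)+O(\rho K).\tag{3}$$

Fix a constant integer $J$ with $(1+\frac1{2A})^J>64J+32$. Some $\rho\in\{32,64,\dots,32J\}$ satisfies
$$I(\rho+16)\le\Big(1+\frac1{2A}\Big)I(\rho-16),$$
since otherwise $I(32J+16)>(64J+32)M$. For this $\rho$, the right side of (3) is at most $-M/2+O(K)$.

If $M$ exceeds a suitable constant times $K$, this is at most $-K$. Since $\theta$ ranges over an interval of length $K$, some choice of $\theta,\rho,R,r$ then lowers $\Psi$ by at least 1.

There are polynomially many distinct functions $T_\theta$. For each, the outcome changes at only polynomially many values of $R$ and $r$. The algorithm tries all outcomes and applies one that lowers $\Psi$ by at least 1. It repeats, with a new $\Phi$, until none does. Since $0\le\Psi\le6n$, there are at most $6n$ iterations.

Each iteration changes $O(1)$ ticks per calendar. A common denominator for the travel times and the event times of the cover is also a denominator for every tick. Thus the calendars have polynomial size. $\square$

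### 5.3 Target Times and Strands

Fix the calendars of Lemma 5.2. The *target time* $\tau_v$ is the first tick of $X_v$ at or after $t_v$, so $\tau_v\in[t_v,t_v+4)$. The *overrun* from $u$ to $v$ is
$$\varepsilon(u,v)=\max\{0,\ \tau_u+d(u,v)-\tau_v\}.$$
It obeys the triangle inequality. For a sequence $Q$ of requests and a function $\varphi$ on $V$, let $\operatorname{var}_Q\varphi$ be the sum of $|\varphi(v)-\varphi(u)|$ over consecutive $u,v$ in $Q$.

**Lemma 5.3.** *In polynomial time, each run $P$ of the cover can be partitioned into subsequences $Q$, called strands and given weight $x_Q=x_P$, with the following properties.*

*(a) The total overrun along each strand is at most $1/10$.*

*(b) For every potential $\Phi$ there are functions $\varphi^-,\varphi^+$ on $V$ with $\varphi^-(v)\le\Phi(v,t)\le\varphi^+(v)$ whenever $|t-t_v|\le10$. With $\omega=\varphi^+-\varphi^-$, they satisfy*
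$$\sum_Qx_Q\big(\omega(\text{first request of }Q)+\operatorname{var}_Q\varphi^-+\operatorname{var}_Q\varphi^+\big)=O(K).$$

*Proof:* Let $P$ have events $(v_i,a_i)$, and let $\mu_i$ be the value of $\mu$ on the step into event $i$. Cut the indices greedily into maximal blocks such that the $\mu_i$ of a block, excluding its first index, sum to at most $1/10$.

Put $o_i=\tau_{v_i}-a_i\in[-1,4)$ and $Y_i=X_{v_i}-a_i$. Since $o_j\in Y_j$, for $i<j$ we have
$$\operatorname{dist}(o_j,Y_i)\le\mu_{i+1}+\dots+\mu_j.$$
So in a block that begins at $i_0$, each $o_j$ is within $1/10$ of a unique tick of $Y_{i_0}$. The indices assigned to the same tick form a strand.

If $i<j$ lie in one strand, then $|o_i-o_j|\le1/5$, so $o_i$ is the tick of $Y_i$ nearest to $o_j$. Hence $|o_i-o_j|\le\mu_{i+1}+\dots+\mu_j$, and the $o_i$ have total variation at most $1/10$ along the strand. Since $d(v_i,v_j)\le a_j-a_i$, we have $\varepsilon(v_i,v_j)\le|o_i-o_j|$. This proves (a).

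For (b), set
$$\varphi^+(v)=\int_{10}^{11}\Phi(v,\tau_v+s)\,ds,\qquad \varphi^-(v)=\int_{-15}^{-14}\Phi(v,\tau_v+s)\,ds.$$
These bound $\Phi$ as required, by monotonicity. On the run $P$ define
$$G_i(s)=\Phi(v_i,a_i+s),\qquad \bar G_i(s)=\int_s^{s+1}G_i,$$
$$\Omega_i=G_i(20)-G_i(-20),\qquad \delta_i=\int_{-20}^{20}|G_i-G_{i-1}|.$$
By (1), $\sum_i\delta_i\le80\operatorname{cost}(P)$. Each $\Omega_i$ is a sum of 40 unit increments of $\Phi$. So (2) and the definition of $M$, applied to shifts of $\Phi$, give
$$\sum_Px_P\sum_i\mu_i\Omega_i=O(M)=O(K).$$

For a block $J$, let $J^+$ be $J$ together with the next index, if there is one. Let $\delta_J$ be the sum of the $\delta_i$ over $J^+$, excluding its first index, and put
$$B_J=\min_{j\in J^+}\Omega_j+2\delta_J.$$
Unless $J$ is the last block, the $\mu_i$ over those same indices sum to more than $1/10$. The minimum is then at most $10\sum\mu_i\Omega_i$ over those indices. For the last block, $\Omega_j\le2f(v_j)\le\operatorname{cost}(P)$. Therefore $\sum_Px_P\sum_JB_J=O(K)$.

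For $i\in J$ and $j\in J^+$,
$$G_i(19)-G_i(-19)\le\bar G_i(19)-\bar G_i(-20)\le\Omega_j+2\delta_J.$$
Thus $\omega(v_i)\le B_J$, and $\bar G_i$ is $B_J$-Lipschitz on $[-19,18]$. Now $\varphi^+(v_i)=\bar G_i(o_i+10)$ and $\varphi^-(v_i)=\bar G_i(o_i-15)$. So each of these functions varies by at most $\delta_J+B_J/10\le B_J$ along a strand of $J$.

Finally, a block has at most six strands, because their ticks lie in $[-1.1,4.1]$. This proves (b). $\square$

For $S\subseteq V$, define
$$N(S)=\sum_Qx_Q\cdot(\text{number of maximal segments of $Q$ that lie in }S).$$
Call a nonnegative vector $y$ on $V$ *light* if $y(S)=O(N(S))$ for all $S$.

**Lemma 5.4.** *If $y$ is light, then $\sum_vy_v\,\omega(v)=O(K)$ for the function $\omega$ of any potential.*

*Proof:* Let $S_\lambda=\{v:\omega(v)>\lambda\}$. The sum equals $\int_0^\infty y(S_\lambda)\,d\lambda$, which is $O\big(\int_0^\infty N(S_\lambda)\,d\lambda\big)$. A strand $Q$ contributes to the last integral $x_Q$ times the sum of its initial value of $\omega$ and all increases of $\omega$ along it. Apply Lemma 5.3(b). $\square$

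## 6 Anchors for the Strands

Target times need not increase along a strand, so rounding the strands as a flow could create cycles. Following Friggstad and Swamy [11], we select requests on which the flow is acyclic and attach the others by a forest. Our forest must be cheap in $c$ and light in $d$ at the same time. We build it from strong components, in the sense of Benczúr and Karger [3].

In a strand $v_1,v_2,\dots$, call the pair $v_iv_{i+1}$ *tangled* if $\tau_{v_p}\ge\tau_{v_q}$ for some $p\le i<q$. Cutting the strand at all other consecutive pairs divides it into *knots*. If $u$ precedes $v$ and they are in different knots, then $\tau_u<\tau_v$. The periods along a strand are in order, and distinct periods start at least 5 apart, so each knot lies in a single period.

As in [5], tangled pairs are short. If $p<q$ and $\tau_{v_p}\ge\tau_{v_q}$, the travel time along $v_p,\dots,v_q$ is at most the overrun along it. A minimal family of such intervals that covers the tangled pairs covers each at most twice. So the tangled pairs of one strand have total travel time less than 1.

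Let $\Gamma$ be the undirected multigraph on $V$ with an edge of weight $x_Q$ for each tangled pair of each strand $Q$. Let $\operatorname{cut}(S)$ be the weight of the edges leaving $S$. Note that $\operatorname{cut}(S)\le2N(S)$.

Call a nonempty set $S$ *closed* if $\operatorname{cut}(S)<1/2$. Let $W$ be an inclusion-minimal set that meets every closed set. It can be found by starting from $V$ and testing deletions with minimum cuts. The members of $W$ are the *anchors*.

**Lemma 6.1.** *For each anchor $w$, the strands in which $w$ is the only anchor of its knot have total weight at least $1/2$.*

*Proof:* By minimality, some closed set $S$ has $S\cap W=\{w\}$. A knot that contains $w$ and another anchor has an edge leaving $S$. The strands with such a knot have weight less than $1/2$, while all strands through $w$ have weight 1. $\square$

**Lemma 6.2.** *In polynomial time we can find a spanning forest of $\Gamma$ with one anchor in each tree and travel cost at most $16K$, with the following property. Root the trees at their anchors, and let $b_v$ be the travel time from $v$ to its parent, with $b_v=0$ for anchors. Then $b_v\le1$, and $b$ is light.*

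*Proof:* Start with one root cluster $W$ and a singleton cluster for each other request. Insert the edges of $\Gamma$ in order of increasing travel time. Whenever the inserted edges among two or more clusters form a graph on those clusters with minimum cut at least $1/8$, merge these clusters. At the same time, buy a spanning tree of that graph of minimum travel cost.

Such a collection of clusters can be found by splitting recursively along cuts of weight less than $1/8$. The same recursion shows that, when no merge is possible, the inserted edges among any $q+1$ clusters have weight at most $q/8$.

Every nonempty set that avoids $W$ has cut at least $1/2$, so in the end there is one cluster. The bought edges form a spanning tree of $\Gamma$ with $W$ contracted, which is the desired forest.

Consider one merge. If the edges of cost at most $\lambda$ leave $q\ge2$ components, the more costly edges have weight at least $q/16$. Integrating over $\lambda$ shows that the tree costs at most 16 times the weighted cost of the edges among the merged clusters. Those edges become internal and are never charged again. The total cost is therefore at most $16K$.

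Now fix $S$ and $\lambda\in[0,1]$. Consider the clusters once all edges with travel time at most $\lambda$ have been inserted and all merges made. Let $q$ be the number of nonroot clusters that meet $S$. Each cluster is connected by bought edges of time at most $\lambda$, with $W$ contracted. So at most $q$ requests of $S$ have $b_v>\lambda$.

Let $x_\lambda$ be the weight of the edges inside $S$ with travel time greater than $\lambda$. Each of the $q$ clusters meets $S$ in a set with cut at least $1/2$. Summing these cuts gives
$$q/2\le2\cdot q/8+2x_\lambda+\operatorname{cut}(S),$$
and so $q\le8x_\lambda+8N(S)$. The tangled pairs of each strand have total time less than 1, so $\int_0^1x_\lambda\,d\lambda\le N(S)$ and $b_v\le1$. Integrating over $\lambda$ gives $b(S)\le16N(S)$. $\square$

## 7 Routes that Set the Clock Back

An *itinerary* is like a run, except that it may also make *setbacks*. A setback of size $s$ at $v$ goes from $(v,t)$ to $(v,t-s)$ and has no cost.

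### 7.1 Constructing Itineraries

**Lemma 7.1.** *In polynomial time we can find itineraries of total cost $O(K)$ that visit every request. All their events $(v,t)$ have $t\in[t_v-1,t_v+6]$, and the vector giving the total setback at each request is light.*

*Proof:* From each strand, retain only the anchors that are the sole anchor of their knot, and double the weight. By Lemma 6.1, every anchor now has weight at least 1. Along a shortened strand, $\tau$ strictly increases and the total overrun is at most 1.

Let $\hat x_e$ be the weight of the shortened strands that use the arc $e=uv$, and let $E$ be the set of arcs with $\hat x_e>0$. Define $\hat N$ from the shortened strands as $N$ was defined. Deleting requests creates no new segments, so $\hat N\le2N$.

Write $g^+(v)$ and $g^-(v)$ for the sums of $g_e$ over the arcs leaving and entering $v$. Solve the linear program
$$\min\ \sum_{v\in W}\kappa_v-\sum_{e\in E}(1-\varepsilon_e)g_e\quad\text{subject to}\quad \kappa_v\ge g^+(v),\quad\kappa_v\ge g^-(v),\quad\kappa_v\ge1,\quad0\le g_e\le2\hat x_e.$$
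It is feasible and bounded. Let $p_v,q_v,y_v\ge0$ be optimal dual variables for the first three constraints, and let $z_e\ge0$ be those for the capacities. Then $p_v+q_v+y_v=1$, and for each arc $e=uv$,
$$\varepsilon_e+z_e\ \ge\ 1-p_u-q_v\ =\ y_v+p_v-p_u,\tag{4}$$
with equality if $g_e>0$. Put $\mathrm{end}_v=\kappa_v-g^+(v)$ and $\mathrm{start}_v=\kappa_v-g^-(v)$. We extend vectors on $W$ by zero to $V$.

*The vectors $y$ and $\mathrm{end}$ are light.* Fix $S\subseteq W$. Let $E(S)$ be the set of arcs inside $S$, and let $Z=\sum_{e\in E(S)}\hat x_ez_e$.

Sum (4) along a maximal segment in $S$ of a shortened strand. The $p$ terms telescope, and $y_v+p_v\le1$ at the first request. So the sum of $y$ over the segment is at most 2 plus the sum of $z$ over its arcs. Since every anchor has weight at least 1,
$$y(S)\le2\hat N(S)+Z.\tag{5}$$

By complementary slackness, $g_ez_e=2\hat x_ez_e$, $p_vg^+(v)=p_v\kappa_v$, $q_vg^-(v)=q_v\kappa_v$, and $y_v\kappa_v=y_v$. The arcs leaving $S$ carry at most $2\hat N(S)$ units of $g$, and so do the arcs entering $S$. Using equality in (4),
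$$\begin{aligned}2Z&\le\sum_{uv\in E(S)}g_{uv}(1-p_u-q_v)\\&\le g(E(S))-\sum_{v\in S}(1-y_v)\kappa_v+4\hat N(S)\\&\le y(S)-\mathrm{end}(S)+4\hat N(S).\end{aligned}$$
Together with (5), this gives $\mathrm{end}(S)+Z\le6\hat N(S)$, and then $y(S)\le8\hat N(S)$.

*The anchors can be linked cheaply.* Put $\sigma_v=\tau_v+p_v$. Let $H$ have the anchors as jobs, with an arc $uv$ whenever
$$\tau_u<\tau_v\quad\text{and}\quad\sigma_u+d(u,v)\le\sigma_v+y_v.$$
This graph is acyclic. By equality in (4), it contains every arc with $g_e>0$. Mark $v$ repeatable if $y_v=0$, and compute a cheapest linking.

Take optimal values $\mathrm{in}$ and $\mathrm{out}$ from Proposition 3.1. Let $\Phi$ be generated by the events $(u,\tau_u+2)$ with values $\mathrm{out}_u$. If $(u,\tau_u+2)$ reaches $(v,\tau_v)$, then $uv\in H$. It follows that
$$\mathrm{in}_v\ge\Phi(v,\tau_v)\ge\varphi^-(v),\qquad \mathrm{out}_v\le\Phi(v,\tau_v+2)\le\varphi^+(v).$$
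Since $\kappa_v>1$ only for repeatable $v$, the cost of the linking is at most
$$\begin{aligned}\sum_v\kappa_v(\mathrm{out}_v-\mathrm{in}_v)&=\sum_{uv}g_{uv}(\mathrm{out}_u-\mathrm{in}_v)+\sum_v(\mathrm{end}_v\,\mathrm{out}_v-\mathrm{start}_v\,\mathrm{in}_v)\\&\le\sum_{uv}g_{uv}\,c(u,v)+\sum_v\mathrm{end}_v\,\omega(v)+\sum_{uv}g_{uv}\big(\varphi^-(v)-\varphi^-(u)\big).\end{aligned}$$
Here we used $\mathrm{end}_v-\mathrm{start}_v=g^-(v)-g^+(v)$. As $g\le2\hat x$, the first sum is at most $4K$, and the third is $O(K)$ by Lemma 5.3(b). The second is $O(K)$ by Lemma 5.4.

*Building the itineraries.* A path of the linking starts at $(u,\sigma_u)$, where $u$ is its first anchor. It traverses an arc $uv$ by moving from $(u,\sigma_u)$ to $(v,\sigma_v+y_v)$ and setting back by $y_v$.

At one occurrence of each anchor $w$, tour its tree from Lemma 6.2. To visit a child $v$ from $(u,\sigma_w)$, move to $(v,\sigma_w+b_v)$ and set back by $b_v$. Then tour the subtree of $v$, set back by $b_v$ again, and move to $(u,\sigma_w)$.

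The trees add cost at most $32K$. Each tree lies in one period, so all times are in the stated range. An anchor with $y_v>0$ occurs only once, so the total setback at $v$ is at most $y_v+2b_v$, which is light. $\square$

### 7.2 Removing the Setbacks

**Lemma 7.2.** *In polynomial time we can find runs of total cost $O(K)$ that visit each $v$ at some time in $[t_v-1,t_v+7]$.*

*Proof:* Consider an itinerary from Lemma 7.1 with cost $C$ and total setback $B$. Regard setbacks as performed continuously. For $0\le\beta\le B$, let $(v(\beta),t(\beta))$ be the first event at which the accumulated setback equals $\beta$. Delaying each event by its accumulated setback turns the itinerary into a run. In particular,
$$(v(\beta),t(\beta))\ \text{ reaches }\ (v(\beta'),\,t(\beta')+\beta'-\beta)\qquad\text{for }\beta\le\beta'.\tag{6}$$

Let $m=\lfloor B\rfloor$. Cut the itinerary at $\beta=1,\dots,m$ into pieces numbered $0,\dots,m$. In piece $j$, delay each event by its accumulated setback minus $j$. This delay lies in $[0,1]$, and the piece becomes a run. Prepend a wait of one time unit. Piece $j$ now begins at $(v(j),t(j)-1)$, and for $j<m$ it ends at $(v(j+1),t(j+1)+1)$.

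Take the pieces of all itineraries as jobs, none repeatable. Add an arc whenever the end of one piece reaches the beginning of another. Each piece has positive duration, so this graph is acyclic. A cheapest linking gives the required runs. The travel inside the pieces costs $O(K)$, so it remains to bound the cost of the linking.

Take optimal values from Proposition 3.1, and let $\Phi$ be generated by the end events with values $\mathrm{out}_j$. The linking costs at most the sum, over all pieces, of $\Phi(\text{end})-\Phi(\text{beginning})$.

Return to the single itinerary, and write $\Phi_s(\beta)=\Phi(v(\beta),t(\beta)+s)$. At each of its locations, $|\Phi|\le C/2$. So its pieces contribute at most
$$2C+\sum_{j=1}^{m-1}\big(\Phi_1(j)-\Phi_{-1}(j)\big).$$
For $0<\xi<1$, statement (6) bounds the $j$th term by
$$\Phi_2(j+\xi)-\Phi_{-2}(j-1+\xi)$$
plus the travel cost of the itinerary between $j-1+\xi$ and $j+\xi$. Summing over $j$ and shifting the index in the second term, the contribution is at most
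$$4C+\sum_{j=1}^{m-1}\big(\Phi_2(j+\xi)-\Phi_{-2}(j+\xi)\big)\le4C+\sum_{j=1}^{m-1}\omega(v(j+\xi)).$$
Averaging over $\xi$ gives at most $4C+\int_0^B\omega(v(\beta))\,d\beta$.

Over all itineraries, these integrals sum to $\sum_v\omega(v)\cdot(\text{total setback at }v)$. This is $O(K)$ by Lemmas 7.1 and 5.4. $\square$

## 8 Performance of FLEET

We now return to untrimmed windows, in the model of Section 1.

**Theorem 8.1.** *Let travel times and travel costs be symmetric metrics, and let the window lengths be positive and differ by a factor of at most $D$. A deterministic polynomial-time algorithm finds runs that serve every request in its window and have total cost $O(1+\log D)\cdot\mathrm{LP}$. In particular, for lengths between 1 and 2, the approximation ratio and the integrality gap are $O(1)$, for total cost and for fleet size.*

*Proof:* On a trimmed instance, shift the runs of Lemma 7.2 by each of $-6,\dots,1$. These eight copies serve every request, at cost $O(K)=O(\mathrm{LP})$. Observation 2.1 then handles $D\le2$.

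In general, divide the requests into $O(1+\log D)$ classes whose window lengths differ by a factor of at most 2. The fractional optimum of each class is at most LP. $\square$

**Corollary 8.2.** *Theorem 8.1 also holds with service times, and with demands $0\le q_v\le U$ and vehicles of common capacity $U$. Here LP is taken over the runs that respect these constraints.*

*Proof:* For service times $s_v$, add $(s_u+s_v)/2$ to $d(u,v)$ when $u\ne v$. Shift the window for the start of service at $v$ by $s_v/2$. Costs and window lengths do not change.

For capacities we use tour partitioning [1]. A run costs at least $2f(v)$ for each $v$ on it, so $\mathrm{LP}\ge\sum_v2f(v)q_v/U$. Solve the problem without capacities, keeping each request on only one run. Lay the demands of each run consecutively on a line, and mark points at spacing $U$ from a uniformly random offset.

Serve each request that receives a mark alone, splitting its run there. This adds at most $4f(v)$ to the cost and happens with probability $q_v/U$. All resulting runs respect the capacity, and the expected added cost is at most $2\,\mathrm{LP}$. There are only $O(n)$ different outcomes, so we can choose the best. $\square$

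If the depot has opening hours, shorten each window to the times at which a direct trip from the depot and back is possible. By the triangle inequality, this accounts for the hours exactly. The results then apply with $D$ measured on the shortened windows, provided these have positive length.

**Corollary 8.3.** *Let window lengths be between 1 and 2, with or without service times and a capacity. Given $k$ and $L>0$ such that some solution has at most $k$ runs and cost at most $L$, we can find in polynomial time a solution with $O(k)$ runs and cost $O(L)$.*

*Proof:* Add $L/(2k)$ to every access cost. The optimum is then at most $2L$, and each run costs at least $L/k$. $\square$

The last corollary is the counterpart for vehicles of the speedup result in [9].

**Corollary 8.4.** *Let window lengths be between 1 and 2, with no capacity. Given $k$, we can find in polynomial time $O(k)$ runs that serve at least as many requests as any $k$ runs.*

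*Proof:* Guess the optimal number $p$ of requests. Consider minimizing $\sum_Px_P$ subject to $x\ge0$ and
$$\sum_{P\text{ serves }v}x_P\ge z_v,\qquad\sum_vz_v\ge p,\qquad0\le z_v\le1.$$
The optimum is at most $k$. The only exponential family of dual constraints says that no run collects weight more than 1, and the other dual constraints are homogeneous. The weighted repairman problem has a constant-factor approximation, obtained from [7, 9] by rounding weights and duplicating requests. So the ellipsoid method with approximate separation, as in [14], finds a feasible solution of value $X=O(k)$.

We split the requests at a threshold, as in [13]. Those with $z_v\ge1/2$ are fractionally covered by $2x$, so Theorem 8.1 serves all of them with $O(k)$ runs.

For the others, draw $\lceil2X\rceil$ runs independently, with probabilities $x_P/X$. A request with $z_v<1/2$ is served with probability at least $1-e^{-2z_v}\ge z_v$. The expected total number served is thus at least $p$. The method of conditional expectations makes the choice deterministic. $\square$

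## 9 Conclusion

When window lengths are comparable and the metrics are symmetric, a fleet can be routed within a constant factor of the optimal cost with no speedup. Trimming remains the starting point. The new step is to let the divisions in time depend on location, choosing them to suit a fractional solution.

Our constants are far too large for practical use, mainly because of the local search in Lemma 5.2. The forest of Section 6 is traversed in both directions, so the proof does not cover asymmetric metrics. We also leave open the best dependence on $D$.

## A Computing the Fractional Cover

We use the point-to-point orienteering algorithm of Bansal et al. [2]. Its input is a symmetric metric, polynomially bounded integer weights, endpoints $a,b$, and a length budget. In polynomial time it returns an $a$–$b$ path within the budget that has at least a third of the best possible weight. The next proof combines the excess argument of [2, 5] with a dynamic program over periods, as in [7].

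**Lemma A.1.** *Given a trimmed instance with polynomially bounded nonnegative integer weights, we can find in polynomial time a run whose ratio of served weight to cost is within a constant factor of the best.*

*Proof:* Scale so that $d$, $c$ and $f$ are integral. The *excess* of a path from $a$ to $b$ is its travel time minus $d(a,b)$.

For every $a,b$ in the same period, and all $\eta,\zeta\in\{\frac14,1,2,4,8,\dots\}$, run the orienteering algorithm on the requests of that period. Use the metric $d+(\eta/\zeta)c$ and the budget $d(a,b)+2\eta$, skipping infeasible choices. Only polynomially many values of $\eta$ and $\zeta$ are needed. Each resulting *candidate* has excess at most $2\eta$ and travel cost at most $2\zeta$.

Let $P^*$ be a run of best ratio, with one event for each request it serves and no others. Split its path in each period into four consecutive subpaths, with adjacent subpaths sharing an endpoint, so that each contains at least a quarter of the weight. Take the subpath of least excess $\eta_0$, and let $\zeta_0$ be its travel cost.

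For the smallest listed $\eta\ge\eta_0$ and $\zeta\ge\zeta_0$, this subpath is within the budget. So the corresponding candidate has at least $1/12$ of the weight that $P^*$ collects in the period. Its excess is at most $4\eta_0$ and its cost is at most $4\zeta_0$, using integrality when $\eta_0$ or $\zeta_0$ is zero.

Substitute this candidate and shortcut the other three subpaths. The shortcuts save time at least $3\eta_0$, so the path in the period takes no longer than before. Thus some sequence of candidates from increasing periods is a feasible run with at least $1/12$ of the weight of $P^*$ and at most four times its cost.

Guess a power of two $C$ between $4\operatorname{cost}(P^*)$ and $8\operatorname{cost}(P^*)$. Round the costs of candidates, of moves between periods, and of access up to multiples of $C/(2n+1)$. The sequence above has rounded cost at most $2C$.

Process the periods in order. For each last request, total weight, and rounded cost up to $2C$, store the earliest feasible finishing time. This finds a run with at least $1/12$ of the weight of $P^*$ and cost at most $16\operatorname{cost}(P^*)$. $\square$

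*Proof of Lemma 2.2:* We use multiplicative weights, as in [12]. Let $m=\lceil\log_2(2n)\rceil$. A request that has been served $j$ times has weight $2^{m-j}$ if $j<m$, and weight 0 otherwise. While the total weight $Y$ is positive, choose a run $P$ by Lemma A.1 and delete its requests of weight 0. There are at most $nm$ iterations.

Averaging over an optimal fractional cover shows that some run has ratio at least $Y/\mathrm{LP}$. So, for a constant $\alpha$, the run $P$ has weight at least $Y\operatorname{cost}(P)/(\alpha\,\mathrm{LP})$. It follows that $\operatorname{cost}(P)\le\alpha\,\mathrm{LP}$, and that the iteration multiplies $Y$ by at most $\exp(-\operatorname{cost}(P)/(2\alpha\,\mathrm{LP}))$.

Initially $Y=n2^m$, and before the last iteration $Y\ge1$. The chosen runs therefore cost at most
$$2\alpha\,\mathrm{LP}\ln(n2^m)+\alpha\,\mathrm{LP}=O(m\,\mathrm{LP}).$$
They serve each request exactly $m$ times. Give each of them weight $1/m$. $\square$
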